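# Minimizing imbalance of exposure when influence is mutual

Claude

*Autonomous unpublished manuscript*

## Abstract

Garimella, Gionis, Parotsidis and Tatti study how to place $k$ seeds for two opposing campaigns so that most users see both campaigns or neither. They approximate the number of balanced users. They also prove that the number of *imbalanced* users, which is what their experiments report, admits no multiplicative approximation. Their proof uses one-way edges. We ask whether the obstacle remains when influence is mutual, as in a friendship network.

The answer differs between their two propagation models. For *heterogeneous* campaigns, we give a polynomial-time algorithm that uses $(1+\varepsilon)k$ seeds and leaves at most $8(1+1/\varepsilon)$ times the least imbalance achievable with $k$ seeds, up to an arbitrarily small sampling error. For *correlated* campaigns, usually regarded as the easier model, no constant ratio is possible even with 13% more seeds, unless $\mathbf{NP}\subseteq\mathbf{BPP}$. Under the Unique Games Conjecture, no constant multiple of the budget suffices. The algorithm rounds a linear program by local search. Its analysis uses two inequalities from percolation theory, one of which is the recently proved Kozma–Nitzan inequality.

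## 1 Introduction

A platform that wants to reduce filter bubbles can recruit users to spread each side of a debate. Garimella et al. [8] model this as follows. Two campaigns start from given sets $I_1$ and $I_2$ and spread by independent cascades. A central agent adds at most $k$ seeds in total, and wants few users to be reached by exactly one campaign. In the *heterogeneous* setting each campaign has its own edge probabilities and its own coin flips. In the *correlated* setting the campaigns share both.

A solution can be scored by the expected number $\Phi$ of balanced users, or by the *imbalance* $\Delta=n-\Phi$. The two scores have the same optimal solutions, but their approximation guarantees mean very different things. A constant-factor approximation of $\Phi$ may leave most users imbalanced when perfect balance is possible. In a network where the cascades reach only one percent of the users, doing nothing already approximates $\Phi$ within a factor of $0.99$. A guarantee for $\Delta$ is informative in both cases.

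Such a guarantee is ruled out in [8] by a reduction from set cover, in which a set influences its elements but not conversely. We ask what happens in *symmetric* networks, where each campaign crosses an edge with the same probability in both directions. The graph is otherwise arbitrary, and in the heterogeneous setting the probabilities of the two campaigns may be unrelated.

Write $\mathit{OPT}$ for the least imbalance achievable with $k$ seeds. Our results are the following.

- For heterogeneous campaigns on a symmetric network, we find at most $(1+\varepsilon)k$ seeds with
$$\Delta\le 8(1+1/\varepsilon)\,\mathit{OPT}+\delta,$$
in time polynomial in the input size, $1/\varepsilon$ and $1/\delta$. With no extra seeds the ratio is $8(k+2)$. The result extends to any number of campaigns.
- Each hypothesis is needed for a constant ratio. Such a ratio is hard to obtain if the network is directed, if the campaigns are correlated, or, under the Small-Set Expansion Hypothesis, if the budget may not be exceeded.
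- For correlated campaigns the same algorithm achieves $2(1+1/\varepsilon)(\mathit{OPT}+2\,\mathrm E|Y|)+\delta$, where $Y$ is the set of users whom the initial seeds do not reach. This is a multiplicative guarantee when every user starts on some side.
- For a single campaign on a symmetric network, $(1+\varepsilon)k$ seeds approximate the number of *unreached* users within a factor of $2(1+1/\varepsilon)$.

The algorithm has to decide which users should hear both sides and which should hear nothing. It must then reach the first group reliably without leaking into the second. A linear program makes the first decision, and the Kozma–Nitzan inequality shows that the program has a cheap solution. The usual analysis of independent rounding would lose a logarithmic factor in the budget. We instead give each user a tolerance for being missed, and use local search to find seeds such that all tolerances are met and each seed is needed for its own tolerance. A conditional correlation inequality shows that such a seed set is small.

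## 2 Related Work

**Balancing exposure.** Garimella et al. [8] obtain the ratio $(1-1/e)/2$ for maximizing $\Phi$. Becker et al. [3] extend the problem to more campaigns. They give constant ratios in the correlated setting, and strong hardness results in the heterogeneous setting when three or more campaigns must be seen. Tu et al. [20] maximize the number of users exposed to both sides. Knop et al. [14] study the parameterized complexity of balancing in a threshold model. We know of no earlier constant-factor guarantee for $\Delta$ on symmetric networks with $O(k)$ seeds.

**Undirected influence maximization.** Greedy seeding achieves the ratio $1-1/e$ [12], which is optimal on directed networks [7]. On undirected networks it does better by a small constant [13], but the problem is still APX-hard [19]. These results concern the number of reached users, and give no multiplicative bound on the number of unreached users.

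**Cuts and facility location.** Our threshold step follows the rounding of Hayrapetyan et al. [10] for unbalanced cuts. Setting each tolerance to a multiple of the user's fractional cost is the filtering idea of Lin and Vitter [17] for $k$-median. Their argument does not apply directly, because a user's chance of being missed depends on all seeds jointly and not on a nearest seed. Meeting the tolerances is a probabilistic analogue of source location, which is tractable on undirected graphs with uniform costs [1].

**Percolation.** We use the inequality of van den Berg, Häggström and Kahn [4], and an inequality that Kozma and Nitzan [15] conjectured as a route to the absence of percolation at criticality on $\mathbb Z^d$. The conjecture was proved in 2026, first by AI systems; see [5, 9, 11] for proofs and attribution. Our Lemma 5 is a variant of Lemma 2 of [15], with essentially the same proof.

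## 3 Problem Definition

**Preliminaries:** The input is a directed graph $G=(V,E,p_1,p_2)$ on $n$ users, initial seed sets $I_1,I_2$, and an integer budget $k$. For campaign $i$, each edge $e$ is live independently with probability $p_i(e)$. Let $C_i(v)$ be the set of users with a live path to $v$, including $v$. Given additional seeds $S_i$, campaign $i$ reaches $v$ exactly when $C_i(v)$ meets $I_i\cup S_i$. We write $\pi_i(v)$ for the probability of this event, and $Y$ for the random set of users reached by neither campaign when $S_1=S_2=\emptyset$.

**Heterogeneous and correlated campaigns:** In the heterogeneous setting the two live graphs are independent. In the correlated setting $p_1=p_2$ and the live graphs coincide. Let $\Delta_v$ be the probability that exactly one campaign reaches $v$. In both settings,
$$\Delta_v\le \pi_1(v)+\pi_2(v)\qquad\text{and}\qquad \Delta_v\le (1-\pi_1(v))+(1-\pi_2(v)). \tag{1}$$
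In the heterogeneous setting,
$$\Delta_v=\pi_1(v)(1-\pi_2(v))+\pi_2(v)(1-\pi_1(v)). \tag{2}$$

**Symmetric networks:** The network is *symmetric* if $p_i(u,v)=p_i(v,u)$ for all $u,v,i$, where missing edges have probability $0$. Consider bond percolation $\mathrm P_i$, in which each undirected edge $\{u,v\}$ is open independently with probability $p_i(u,v)$. A backward search from $v$ tests each pair of users in at most one direction. Hence $C_i(v)$ has the same distribution as the open cluster of $v$ under $\mathrm P_i$. Our objective is a sum over single users, so we treat $C_i(v)$ as this cluster from now on. We write $v\leftrightarrow A$ when the cluster of $v$ meets $A$.

**Problem definition:** We study the following problem.

**Problem 3.1 (Imbalance).** Find $S_1,S_2$ with $|S_1|+|S_2|\le k$ that minimize $\Delta(S_1,S_2)=\sum_v\Delta_v$.

The minimum is $\mathit{OPT}$. An *$(\alpha,\beta)$-approximation* is a pair with $|S_1|+|S_2|\le\beta k$ and $\Delta\le\alpha\,\mathit{OPT}+1$. The additive term allows for Monte Carlo error, which is also present in [8]. Our algorithm replaces the $1$ by any $\delta>0$.

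When all probabilities are $0$ or $1$, a symmetric network is described by two partitions of the users, into *1-groups* and *2-groups*. A seed for campaign $i$ activates its $i$-group, and a user is imbalanced when exactly one of its two groups is active.

Greedy methods already fail on such networks. Take disjoint sets $P,Q,R$ of $w,2w,2w$ users, and $w$ isolated users. Let the nontrivial 1-groups be $P$ and $Q\cup R$, and the nontrivial 2-groups be $P\cup Q$ and $R$. Set $I_1=P$ and $I_2=\emptyset$. The initial imbalance is $w$. Activating the three inactive nontrivial groups gives imbalance $0$, while activating one or two of them gives at least $2w$. The algorithms Greedy, Common and Hedge of [8] add at most two seeds per step, so they prefer moves that change nothing. With any budget up to $w$ they end with imbalance at least $n/6$.

**Computational complexity:** We first show that the hypotheses of our main result cannot be dropped. The first statement is a small extension of the hardness result in [8].

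**Proposition 1.** *On directed networks, in either setting, finding an $(\alpha,\beta)$-approximation is NP-hard for all constants $\alpha,\beta\ge1$.*

*Proof.* Take a set cover instance and a guess $K$ for its optimum, and let $k=2K$. Create one user for each set and $\lceil\beta k\rceil+2$ users for each element. Join each set to the copies of its elements by directed edges of probability $1$. Let $I_1=\emptyset$, and let $I_2$ consist of all element copies.

Seeding a cover of size $K$ for both campaigns gives imbalance $0$. An $(\alpha,\beta)$-approximation therefore has imbalance at most $1$. The sets in $S_1$ must then form a cover, since an uncovered element would have at least two imbalanced copies. This cover has size at most $2\beta K$, and approximating set cover within a constant is NP-hard [6]. ∎

For correlated campaigns, symmetry does not remove the difficulty.

**Proposition 2.** *Let $\alpha\ge 1$ be a constant. For correlated campaigns on symmetric networks, finding an $(\alpha,1.13)$-approximation is NP-hard. Under the Unique Games Conjecture, finding an $(\alpha,\beta)$-approximation is NP-hard for every constant $\beta\ge1$.*

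*Proof.* We reduce from length-bounded vertex cut. The input is an undirected graph $H$ with nonadjacent vertices $s,t$. A *cut* is a set of vertices other than $s,t$ that meets every $s$–$t$ path with fewer than $\ell$ edges. For a suitable constant $\ell$, the minimum cut is NP-hard to approximate within $1.1377$ [2]. Under the Unique Games Conjecture it is NP-hard to approximate within $\Omega(\ell)$, for infinitely many constants $\ell$ [16, Theorem 1.3]. It thus suffices to turn an $(\alpha,\beta)$-approximation into a $\beta$-approximate cut.

Guess the minimum cut size $K$, and set $k=2K$ and $B=\lceil\beta k\rceil+1$. Form $H'$ by replacing each of $s$ and $t$ by $B$ copies with the same neighbors. Let $m$ be the number of vertices of $H'$, and put
$$Z=m+Bm^{\ell},\qquad Q=\lceil 2(\alpha Z+1)\rceil+2\ell m .$$
Give every edge of $H'$ probability $1/Q$. Attach $Q^\ell-1$ new leaves to each copy of $t$ by edges of probability $1$, and call a copy together with its leaves a *block*. Let $I_1$ consist of the copies of $s$, and let $I_2=\emptyset$. The instance has polynomial size because $\ell$ is constant.

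Suppose that we seed a minimum cut for both campaigns. A user in a block is imbalanced only if an open path that avoids the cut joins the block to $I_1$. Such a path has at least $\ell$ edges in $H'$. The probability that an open path of $\ell$ edges of $H'$ starts at a given vertex is at most $(m/Q)^\ell$. Hence
$$\mathit{OPT}\le m+BQ^\ell(m/Q)^\ell=Z .$$

Now let $S_1,S_2$ be an $(\alpha,\beta)$-approximation. Let $D$ be the set of vertices of $H-\{s,t\}$ that lie in $S_1\cap S_2$, so $|D|\le\beta K$. We claim that $D$ is a cut.

Suppose that it is not. Some block and some copy of $s$ contain no vertex of $S_1\cup S_2$. They are joined by a path with at most $\ell-1$ edges whose inner vertices lie in $H-\{s,t\}-D$. Follow this path from the block up to its first vertex $z$ in $I_1\cup S_1\cup S_2$. Then $z$ is a seed of exactly one campaign. With probability at least
$$Q^{-(\ell-1)}(1-1/Q)^{\ell m}\ge Q^{-(\ell-1)}/2,$$
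this subpath is open and all other edges of $H'$ that touch it are closed. In that event all $Q^\ell$ users of the block are imbalanced. Thus $\Delta\ge Q/2>\alpha Z+1$, a contradiction. ∎

Finally, some extra budget is necessary. For a vertex set $T$, let $\operatorname{cut}(T)$ be the number of edges leaving $T$. The Small-Set Expansion Hypothesis [18] states that for every integer $J$ there is a $\gamma>0$ for which the following task is NP-hard. Given a $d$-regular graph on $N$ vertices, with $r=\gamma N$, distinguish whether some $r$-set has $\operatorname{cut}(T)\le dr/J$ or every $r$-set has $\operatorname{cut}(T)\ge(1-1/J)dr$.

**Proposition 3.** *Under the Small-Set Expansion Hypothesis, finding an $(\alpha,1)$-approximation for heterogeneous campaigns on symmetric networks is NP-hard for every constant $\alpha$, even if all probabilities are $0$ or $1$.*

*Proof.* Fix $J>12\alpha+4$ and take a graph as above, with $r\ge2$. For each vertex $h$ create a 1-group $h_1$ and a 2-group $h_2$. Create one more 1-group $o$. We specify users by their two groups:

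- $J$ users in $(h_1,h'_2)$ for each ordered pair of adjacent vertices $h,h'$;
- $(J+1)d$ users in $(h_1,h_2)$ and $d$ users in $(o,h_2)$ for each vertex $h$.

Let $I_1=o$, $I_2=\emptyset$ and $k=2(N-r)$.

Given a solution, let $T_i$ be the set of vertices $h$ for which $h_i$ is inactive. Then $|T_1|+|T_2|\ge2r$, and
$$\Delta=d|T_2|+(J+1)d\,|T_1\mathbin\triangle T_2|+J\,\Gamma(T_1,T_2),$$
where $\Gamma$ counts the ordered adjacent pairs $(h,h')$ for which exactly one of $h\in T_1$ and $h'\in T_2$ holds. Note that $\Gamma(T,T)=2\operatorname{cut}(T)$. In the first case of the hypothesis, taking $T_1=T_2$ to be the non-expanding set shows that $\mathit{OPT}\le3dr$.

Consider the second case, and let $T$ be the larger of $T_1$ and $T_2$, so $|T|\ge r$. Changing either set by one vertex changes $\Gamma$ by at most $d$. Therefore
$$\Delta\ge d|T|+2J\operatorname{cut}(T).$$
If $|T|>Jr/4$, then $\Delta>Jdr/4$. Suppose that $|T|\le Jr/4$. Every $r$-set spans at most $dr/(2J)$ edges. Averaging over the $r$-subsets of $T$ shows that $T$ spans at most $d|T|^2/(Jr)\le d|T|/4$ edges. Hence $\operatorname{cut}(T)\ge dr/2$ and $\Delta\ge Jdr$.

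So in the second case every solution has $\Delta\ge Jdr/4>3\alpha dr+1$, and an $(\alpha,1)$-approximation distinguishes the two cases. ∎

## 4 A rounding algorithm with a multiplicative guarantee

From now on the network is symmetric. Besides Harris' inequality, we use two known results. Both hold for bond percolation on any finite undirected graph with arbitrary edge probabilities. We write $C(a)$ for the vertex set of the cluster of $a$.

**(BHK)** [4, Theorem 1.3]. If $f$ and $g$ are increasing set functions and $\mathrm P(a\nleftrightarrow B)>0$, then $f(C(a))$ and $g(C(a))$ are nonnegatively correlated conditionally on $a\nleftrightarrow B$.

**(KN)** [15, Conjecture 1], with proofs in [5, 9, 11]. For a vertex $v$ and nonempty vertex sets $A,B$,
$$\mathrm P(v\leftrightarrow B)\ \ge\ \mathrm P(v\leftrightarrow A)\,\min_{a\in A}\mathrm P(a\leftrightarrow B).$$

The second result is usually stated for $B=\{b\}$. To obtain the form above, add a vertex $b$ and join it to all of $B$ with probability $1$. This turns the events $u\leftrightarrow B$ into $u\leftrightarrow b$, and can only increase $\mathrm P(v\leftrightarrow A)$.

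**Decomposing the objective:** We use variables $x^1,x^2,y\in[0,1]^V$. The value $x^i_u$ says to what extent $u$ is a seed of campaign $i$. The value $y_v$ says to what extent $v$ should hear both campaigns, as opposed to neither. Write $x^i(C)=\sum_{u\in C}x^i_u$. For a set $C\ni v$ that is disjoint from $I_i$, define
$$\operatorname{miss}_i(v,C)=\max\{0,\ y_v-x^i(C)\},\qquad \operatorname{leak}_i(v,C)=\max_{u\in C}y_u-y_v .$$
If $C$ meets $I_i$, define $\operatorname{miss}_i(v,C)=0$ and $\operatorname{leak}_i(v,C)=1-y_v$. Let
$$M_i(v)=\mathrm E\,[\operatorname{miss}_i(v,C_i(v))],\qquad L_i(v)=\mathrm E\,[\operatorname{leak}_i(v,C_i(v))],$$
$$F(x,y)=\sum_{i=1}^2\sum_{v\in V}\big(M_i(v)+L_i(v)\big).$$
The function $F$ is convex. Let $F^*$ be its minimum subject to $x^1(V)+x^2(V)\le k$.

For integral $y$, the leak term charges a user with $y_v=0$ whenever it is connected to *any* user with $y_u=1$, whether or not that user has been reached. This lets the rounding place seeds anywhere among the users with $y_u=1$. The next lemma shows that this overcharging loses only a constant factor.

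**Lemma 4.** *In the heterogeneous setting, $F^*\le4\,\mathit{OPT}$. In both settings, $F^*\le\mathit{OPT}+2\,\mathrm E|Y|$.*

*Proof.* Let $S_1^*,S_2^*$ be optimal, and let $\pi_i$ and $\Delta_v$ refer to this solution. Let $x^i$ be the indicator vector of $S_i^*$.

For the first claim, let $y$ be the indicator vector of
$$W^*=\{v:\ \pi_1(v)\ge\tfrac12\ \text{ and }\ \pi_2(v)\ge\tfrac12\}.$$
If $v\in W^*$, then $L_i(v)=0$ and $M_i(v)=1-\pi_i(v)$. By (2), $M_1(v)+M_2(v)\le2\Delta_v$.

If $v\notin W^*$, then $M_i(v)=0$ and $L_i(v)=\mathrm P_i(v\leftrightarrow W^*\cup I_i)$. Under $\mathrm P_i$, every vertex of $W^*\cup I_i$ is connected to $I_i\cup S_i^*$ with probability at least $1/2$. So (KN) gives
$$L_i(v)\le2\pi_i(v),$$
which also holds trivially if $W^*\cup I_i$ is empty.

If $\pi_1(v),\pi_2(v)\le1/2$, then (2) gives $\Delta_v\ge(\pi_1(v)+\pi_2(v))/2$, and so $L_1(v)+L_2(v)\le4\Delta_v$. Otherwise one of the two probabilities is below $1/2$ and the other is above it. Then
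$$\Delta_v=\tfrac12-\tfrac12(1-2\pi_1(v))(1-2\pi_2(v))\ge\tfrac12,$$
and again $L_1(v)+L_2(v)\le2\le4\Delta_v$. Summing over $v$ proves the first claim.

For the second claim take $y\equiv1$. Then $L_i(v)=0$, and $M_1(v)+M_2(v)$ is the expected number of campaigns that miss $v$. A user missed by both campaigns lies in $Y$, so this number is at most $\Delta_v+2\,\mathrm P(v\in Y)$. ∎

**Counting seeds:** To bound the number of seeds, we will look at the cluster of each seed conditioned on containing no other seed. The conditioning differs from seed to seed. The next lemma shows that these random sets nevertheless behave, on average, as if they were disjoint.

**Lemma 5.** *Consider bond percolation on an undirected graph, and vertex sets $A$ and $I$. For $a\in A$ let $D_a$ be the event $a\nleftrightarrow I\cup(A\setminus\{a\})$, and assume that every $D_a$ has positive probability. Then, for every vertex $u$,*
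$$\sum_{a\in A}\mathrm P\big(u\in C(a)\mid D_a\big)\le1 .$$

*Proof.* Let $D=\bigcap_{a\in A}D_a$. The events $D_a$ are decreasing, so $\mathrm P(D)>0$ by Harris' inequality.

Fix $a\in A$. For a vertex set $K$, let $g(K)$ be the probability that all events $D_b$ with $b\ne a$ hold after the edges touching $K$ are deleted. The function $g$ is increasing. Given $C(a)=K$, the edges leaving $K$ are closed, and the edges not touching $K$ keep their original distribution. Hence $\mathrm P(D\mid C(a))=g(C(a))$ on the event $D_a$. By (BHK),
$$\mathrm P\big(u\in C(a),\,D\mid D_a\big)=\mathrm E\big[\mathbf 1\{u\in C(a)\}\,g(C(a))\mid D_a\big]\ \ge\ \mathrm P\big(u\in C(a)\mid D_a\big)\,\mathrm P(D\mid D_a).$$
Since $D\subseteq D_a$, dividing by $\mathrm P(D\mid D_a)$ gives
$$\mathrm P\big(u\in C(a)\mid D_a\big)\le\mathrm P\big(u\in C(a)\mid D\big).$$
On $D$ the clusters $C(a)$, $a\in A$, are disjoint. So the right-hand sides sum to at most $1$. ∎

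**Sampling:** We draw $\tau$ independent percolation configurations for each campaign, and mark empirical averages with a hat. Put $q_i(v,A)=\mathrm P_i(v\nleftrightarrow I_i\cup A)$.

**Lemma 6.** *Let $0<\eta<1$. For a suitable $\tau=O(n\eta^{-2}\log(2n/\eta))$ with $\tau\ge1/\eta$, the following holds with probability at least $1-4^{-n}$. For all $i$, all $v$, and all $x^1,x^2,y\in[0,1]^V$,*
$$|\hat M_i(v)-M_i(v)|\le\eta\qquad\text{and}\qquad|\hat L_i(v)-L_i(v)|\le\eta .$$
*In particular, $|\hat q_i(v,A)-q_i(v,A)|\le\eta$ for all $A\subseteq V$.*

*Proof.* The functions miss and leak take values in $[0,1]$, and are $(n+1)$-Lipschitz in $(x,y)$ with respect to the maximum norm. Take a grid in $[0,1]^{3n}$ with spacing at most $\eta/(4n+4)$ and $(2n/\eta)^{O(n)}$ points. By Hoeffding's inequality and a union bound, with the stated probability all $4n$ estimates are within $\eta/2$ at all grid points. Moving to a nearest grid point changes the true value and the estimate by at most $\eta/4$ each.

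For the last claim, let $y\equiv1$ and let $x^i$ be the indicator vector of $A$. Then $M_i(v)=q_i(v,A)$. ∎

**The algorithm: threshold, then add and drop.** The empirical objective $\hat F$ is a sum of polynomially many maxima of affine functions, so it can be minimized by linear programming. We threshold $y$ to select the set $W$ of users who should hear both sides. We then choose the seeds of each campaign inside $W$.

> **Algorithm 1.** Input: a symmetric instance and rational numbers $\varepsilon>0$ and $0<\delta\le1$.
>
> 1. Set $\lambda=\dfrac{\varepsilon}{2(1+\varepsilon)}$ and $\eta=\dfrac{\lambda\delta}{12n}$. Draw the samples of Lemma 6.
> 2. Find $(x,y)$ minimizing $\hat F$ subject to $x^1(V)+x^2(V)\le k$.
> 3. Among the sets $W_\theta=\{v:y_v\ge\theta\}$ with $\theta\in(1-\lambda,1]$, choose the set $W$ that minimizes $\sum_i\sum_{v\notin W}(1-\hat q_i(v,W))$.
> 4. For each $i$ and $v\in W$, let the tolerance $t_i(v)$ be $(\hat M_i(v)+2\eta)/\lambda$, rounded up to a multiple of $1/\tau$.
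> 5. For $i=1,2$, start with $S_i=\emptyset$ and apply the following moves, in any order, until neither applies:
>    - *add* a user $v\in W\setminus S_i$ with $\hat q_i(v,S_i)>t_i(v)$;
>    - *drop* a seed $a\in S_i$ with $\hat q_i(a,S_i\setminus\{a\})<t_i(a)$.
> 6. Return $S_1,S_2$.

Step 3 compares at most $n+1$ sets. In Step 5 a seed is dropped when it is not needed for its own tolerance, regardless of who else relies on it. It is therefore not obvious that the search stops.

**Lemma 7.** *Step 5 makes at most $n\tau$ moves for each campaign. At the end,*
$$\hat q_i(v,S_i)\le t_i(v)\ \text{ for all }v\in W,\qquad \hat q_i(a,S_i\setminus\{a\})\ge t_i(a)\ \text{ for all }a\in S_i. \tag{3}$$

*Proof.* Let $N(A)$ be the average, over the samples of campaign $i$, of the *number of clusters* disjoint from $I_i\cup A$. In a given sample, adding $v$ to $A$ lowers this number by one if $v\nleftrightarrow I_i\cup A$, and leaves it unchanged otherwise. Hence
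$$N(A)-N(A\cup\{v\})=\hat q_i(v,A).$$
It follows that both moves strictly decrease the potential $N(S_i)+\sum_{a\in S_i}t_i(a)$. This potential is a nonnegative multiple of $1/\tau$ and starts at a value of at most $n$, which bounds the number of moves. The inequalities (3) express that no move applies, together with the fact that $\hat q_i(v,S_i)=0$ for $v\in S_i$. ∎

We can now prove the main result.

**Proposition 8.** *Algorithm 1 runs in time polynomial in the input size, $1/\varepsilon$ and $1/\delta$. With probability at least $1-4^{-n}$, it returns at most $(1+\varepsilon)k$ seeds with $\Delta(S_1,S_2)\le2(1+1/\varepsilon)F^*+\delta$. Consequently, in the heterogeneous setting,*
$$\Delta(S_1,S_2)\le8(1+1/\varepsilon)\,\mathit{OPT}+\delta,$$
*and in both settings,*
$$\Delta(S_1,S_2)\le2(1+1/\varepsilon)\,(\mathit{OPT}+2\,\mathrm E|Y|)+\delta .$$

*Proof.* The running time follows from Lemmas 6 and 7. Assume that the estimates of Lemma 6 hold. We fix the samples, and with them $x,y,W,S_1,S_2$. Probabilities without a hat refer to a fresh configuration.

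We first bound the number of seeds. Fix $i$. For $a\in S_i$, let $D_a$ be the event $a\nleftrightarrow I_i\cup(S_i\setminus\{a\})$. By (3) and Lemma 6, and since $\lambda<1$,
$$\mathrm P_i(D_a)\ \ge\ t_i(a)-\eta\ \ge\ \frac{M_i(a)+\eta}{\lambda}-\eta\ >\ \frac{M_i(a)}{\lambda}.$$
In particular, $\mathrm P_i(D_a)>0$. On $D_a$ the cluster of $a$ avoids $I_i$, so $x^i(C_i(a))\ge y_a-\operatorname{miss}_i(a,C_i(a))$. The function miss is nonnegative, and $y_a>1-\lambda$ because $a\in W$. Therefore
$$\mathrm E\big[x^i(C_i(a))\mid D_a\big]\ \ge\ y_a-\frac{M_i(a)}{\mathrm P_i(D_a)}\ >\ 1-2\lambda=\frac1{1+\varepsilon}.$$
We sum over $a\in S_i$ and apply Lemma 5:
$$\frac{|S_i|}{1+\varepsilon}\ \le\ \sum_{u\in V}x^i_u\sum_{a\in S_i}\mathrm P_i\big(u\in C_i(a)\mid D_a\big)\ \le\ x^i(V).$$
Adding the two campaigns gives $|S_1|+|S_2|\le(1+\varepsilon)k$.

Next we bound the imbalance inside $W$. For $v\in W$, the inequalities (3) and $1/\tau\le\eta$ give
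$$1-\pi_i(v)=q_i(v,S_i)\le t_i(v)+\eta\le\frac{\hat M_i(v)+4\eta}{\lambda}. \tag{4}$$

For $v\notin W$, we use $S_i\subseteq W$ to get
$$\pi_i(v)\le1-q_i(v,W)\le1-\hat q_i(v,W)+\eta. \tag{5}$$
Fix any user $v$ and any set $C\ni v$. The thresholds $\theta\in(0,1]$ for which $v\notin W_\theta$ and $C$ meets $W_\theta\cup I_i$ form an interval of length $\operatorname{leak}_i(v,C)$. The set chosen in Step 3 is at least as good as the average over $\theta\in(1-\lambda,1]$, so
$$\sum_i\sum_{v\notin W}\big(1-\hat q_i(v,W)\big)\le\frac1\lambda\sum_i\sum_{v\in V}\hat L_i(v). \tag{6}$$

Apply the second bound of (1) inside $W$ and the first bound outside $W$. Together with (4), (5) and (6), this yields
$$\Delta(S_1,S_2)\le\frac{\hat F(x,y)+8n\eta}{\lambda}.$$
Since $(x,y)$ minimizes $\hat F$, Lemma 6 gives $\hat F(x,y)\le F^*+4n\eta$. Thus $\Delta(S_1,S_2)\le F^*/\lambda+\delta$, where $1/\lambda=2(1+1/\varepsilon)$. The remaining two bounds follow from Lemma 4. ∎

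**Consequences:** The same argument covers three related problems. With $\mu\ge2$ campaigns, we call a user imbalanced if some campaigns reach it but not all. This is the all-or-none case of the problem in [3].

**Proposition 9.** *On symmetric networks, the following can be found in polynomial time with probability at least $1-4^{-n}$.*

*(i) For two heterogeneous campaigns, at most $k$ seeds with $\Delta\le8(k+2)\,\mathit{OPT}+\delta$.*

*(ii) For $\mu$ heterogeneous campaigns, at most $(1+\varepsilon)k$ seeds with $\Delta\le8(\mu-1)(1+1/\varepsilon)\,\mathit{OPT}+\delta$.*

*(iii) For one campaign, at most $(1+\varepsilon)k$ seeds that leave at most $2(1+1/\varepsilon)U+\delta$ users unreached in expectation, where $U$ is the least expected number left unreached by $k$ seeds.*

*Proof.* For (i), take $\varepsilon=1/(k+1)$, so that $(1+\varepsilon)k<k+1$.

For (ii), let $i$ range over all $\mu$ campaigns, set $\eta=\lambda\delta/(6\mu n)$, and multiply the number of samples by $O(\mu)$. The two union bounds in (1) remain valid. The rounding treats the campaigns separately, so it again gives $\Delta\le F^*/\lambda+\delta$.

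It remains to bound $F^*$. In the proof of Lemma 4, let $W^*$ consist of the users with $\pi_i(v)\ge1/2$ for all $i$. For any two campaigns, $\Delta_v$ is at least the probability that exactly one of those two reaches $v$. For $v\in W^*$ this gives $M_i(v)+M_j(v)\le2\Delta_v$ for all $i\ne j$. For $v\notin W^*$, choose $j$ with $\pi_j(v)<1/2$. The same two cases as before give $L_i(v)+L_j(v)\le4\Delta_v$ for every $i\ne j$. Hence $F^*\le4(\mu-1)\,\mathit{OPT}$.

For (iii), add a second campaign with $I_2=V$. Then $Y=\emptyset$, and the imbalanced users are those missed by the first campaign. Apply the last bound of Proposition 8. ∎

Part (iii) also bears on ordinary influence maximization. Suppose that some $k$ seeds reach at least $(1-\gamma)n$ users of a symmetric network in expectation. Take $\varepsilon$ close to $\sqrt\gamma$ and, if more than $k$ seeds are returned, keep $k$ of them uniformly at random. Each reached user remains reached with probability at least $1/(1+\varepsilon)$. The remaining seeds therefore reach at least $(1-O(\sqrt\gamma))n-\delta$ users in expectation. On directed networks, reaching a fraction bounded above $1-1/e$ is NP-hard under the same promise, for every fixed $\gamma>0$ [7].

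## 5 Conclusion

When influence is mutual and the campaigns spread independently, the number of imbalanced users can be approximated within a constant factor using an arbitrarily small constant fraction of extra seeds. For this objective the correlated setting is the harder one. A user who rarely hears one side can, under shared coin flips, be made to hear the other side on exactly the same occasions, and arranging this encodes a length-bounded cut. Under independent coin flips, a user is balanced with high probability only if it almost always hears both sides or almost never hears either.

Two questions remain open. With exactly $k$ seeds, we obtain the ratio $O(k)$ and conditionally rule out a constant ratio, but we do not know whether a polylogarithmic ratio is possible. Also, our linear program is large and we have not evaluated it experimentally. A combinatorial method for choosing $W$ would be a step towards using the algorithm on large networks.
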